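# Two Blocks Suffice: What Layer-wise Routing Can Express in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-instance personalization, as in *Flow*, lets each input choose at every layer between a global network and a client's finetuned copy. Training uses soft choices, while inference takes one of exponentially many hard routes. We ask how many of these routes are really different, and whether a router shared by all clients can always replace a soft route by a hard one. We answer both questions for plain and residual ReLU networks in the neural tangent regime. At depth $L$, a route acts only through its first four moments, up to a relative error $O(1/L)$ that is uniform over datasets, dimensions, losses and finetuning times. Consequently, every soft route is matched on all clients at once by a hard route that is local on just two contiguous blocks. Both the rate and the four switches are optimal. Moreover, personalizing only two layers, at about 21% and 79% of the depth, reproduces the personalization of all layers. These results follow from a cubic law for the layer-wise tangent kernels, which holds with relative error in every Taylor coefficient.

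## 1 Introduction

Personalized Federated Learning (FL) adapts a jointly trained global model to each client. *Flow*, due to Panchal et al. [1], also adapts it to each instance. A client finetunes the global model to get a local one, and a routing module shared across clients decides which of the two to use at each layer. The module mixes the two layers during training, and its decisions are rounded during inference.

This design leaves two things unexplained. First, the number of routes is exponential in the depth, but it is not known how many different predictors they give. The analysis in [1] mixes only the final outputs, so it does not address this. Second, rounding has only empirical support. A hard route with a guarantee has to be chosen without knowing the client's finetuning update, because the router sees only the instance.

We resolve both points for deep ReLU networks in the neural tangent kernel (NTK) regime. The reason is the same in both cases: *what a layer learns during finetuning is, up to a small error, a cubic polynomial in the position of that layer.* A route therefore matters only through how it integrates cubics. Finding a hard route becomes Markov's moment problem, and choosing which layers to personalize becomes Gaussian quadrature.

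Our contributions are the following.

- We prove the cubic law with relative spectral error $O(1/L)$, simultaneously for all datasets in all dimensions (Theorem 4.1).
- We show that the space of routes is four-dimensional at every resolution above order $1/L$ (Theorem 4.2).
- We give a client-independent rule that turns any soft route into a hard route with two local blocks and error $O(1/L)$. No rule has a better rate, and three switches leave a constant error (Theorem 4.3).
- We show that two fixed layers can replace all layers in personalization, and that one cannot (Theorem 4.4).

## 2 Related Work

**Personalized Federated Learning.** APFL [2] interpolates whole models. FedRep [3] and LG-FedAvg [4] cut the network into a shared part and a personal part, and PartialFed [5] chooses layer by layer. Outside FL, it has been observed that finetuning a few layers can suffice [6], and that most of an update can be dropped if the rest is rescaled [7]. Rahimi Afzal et al. [8] bound how adding a layer perturbs the NTK spectrum on given data. General spectral sparsification [9] selects $O(n/\varepsilon^2)$ reweighted summands for $n$ samples and accuracy $\varepsilon$, depending on the data. Our selection consists of two layers and is the same for every dataset.

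**Soft and Hard Routing.** Sum-up rounding [10] approximates relaxed controls to first order in the step size. Soltanalian [11] proves such a rate for residual computations with bounded variation in depth. These results concern different, nonlinear models, and their schedules may switch at every layer. Rastegar [12] controls the soft-to-hard gap in mixtures of experts under a margin condition. We need neither regularity nor a margin for the soft route, and we use at most four switches.

**Deep Tangent Kernels.** The large-depth behavior of the ReLU NTK [13] is studied in [14–17]. In particular, [15, 16] approximate the angles and backward products across layers, and [17] expands the recursion for inverse distances that we also use. The entrywise form of our cubic profile is essentially contained in those estimates, and we claim no novelty for it. Dandi and Jacot [18] compare the spectral contributions of layers. Chen and Xu [19] apply singularity analysis [20] to the NTK at fixed depth, and we take that technique from them. To our knowledge, the relative bound, uniform in layer, depth and degree, is new, as are its consequences for routing and layer selection.

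## 3 Our Approach

Table 1 lists the main symbols.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $j=0,\dots,L$ | Layer index; there are $N=L+1$ layers |
| $t_j=j/L$ | Relative depth |
| $q\in[0,1]^N$ | Route; $q_j$ is the weight of the local layer |
| $f_g,\ f_\ell,\ f_q$ | Global, local and routed models |
| $\Delta=f_\ell-f_g$ | Effect of finetuning |
| $K_j,\ K$ | Kernel of layer $j$, and the average over layers |

**Global Parameters.** Inputs are unit vectors, and $\sigma=\sqrt2\max(\cdot,0)$. We treat two bias-free architectures in the NTK parametrization, both with output $W_Lh_L$:

- the *plain* network $h_{j+1}=\sigma(W_jh_j)$, for which we set $\lambda=1$;
- the *residual* network $h_{j+1}=(h_j+V_j\sigma(W_jh_j))/\sqrt2$ with a frozen input embedding, for which we set $\lambda=1/2$.

Write $\rho=\rho_0$ for the inner product of two inputs, and let

$$\rho_{i+1}=\kappa(\rho_i),\qquad \kappa(\rho)=\kappa_\lambda(\rho)=\rho+\frac\lambda\pi\Big(\sqrt{1-\rho^2}-\rho\arccos\rho\Big).$$

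At infinite width, the tangent kernels of the layers are [13, 17, 21]

$$K_j=g(\rho_j)\prod_{i=j+1}^{L-1}\kappa'(\rho_i)\quad(j<L),\qquad K_L=\rho_L. \tag{1}$$

Here $g=\rho\kappa_1'$ for the plain network, and $g=(\kappa_1+\rho\kappa_1')/2$ for the residual one. Throughout, the network is linearized in its weights and has the kernels (1). The function $f_g$ is arbitrary.

**Local Parameters.** A client finetunes on inputs $x_1,\dots,x_n$, with the same learning rate in all layers. For any loss and any number of gradient, minibatch or momentum steps, the update has the form $\frac1N\sum_i\nabla f(x_i)^\top\alpha_i$, where the $\alpha_i$ are vectors in the output space. We therefore call any finite list $(x_i,\alpha_i)$ a *client*.

**Routing Module.** Mixing the outputs of the two versions of layer $j$ multiplies the first-order effect of its update by $q_j$. The routed model is thus

$$f_q(x)=f_g(x)+\sum_i\alpha_iK_q(x\cdot x_i),\qquad K_q=\frac1N\sum_jq_jK_j. \tag{2}$$

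The route $q\equiv1$ gives $f_\ell$ and $K$. We measure functions in the reproducing kernel norm $\|\cdot\|$ of $K$. In this norm, $\|\Delta\|$ is $\sqrt N$ times the Euclidean length of the weight update. The distance between two routes is

$$D(q,q')=\sup\frac{\|f_q-f_{q'}\|}{\|\Delta\|},$$

where the supremum is over all clients with $\Delta\ne0$, in all input and output dimensions. Since $K(1)=1$,

$$|f_q(x)-f_{q'}(x)|\le D(q,q')\,\|\Delta\|\quad\text{for every }x. \tag{3}$$

Per-instance policies are covered by applying (3) with $q=q(x)$ and $q'=q'(x)$.

**Soft versus Hard Policy.** A route $s$ is *hard* if $s\in\{0,1\}^N$. A *switch* is an index $j$ with $s_j\ne s_{j+1}$. We replace coordinate-wise rounding by Algorithm 1, which uses no client data. Its equations always have a solution, by Lemma B.7.

> **Algorithm 1: Two-block routing**
>
> **Input:** a soft route $q$.
>
> 1. Find $0\le\tau_1\le\tau_2\le\tau_3\le\tau_4\le1$ such that, for $k=1,2,3,4$,
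> $$\tau_2^k-\tau_1^k+\tau_4^k-\tau_3^k=\sum_jq_j\,\frac{(j+1)^k-j^k}{N^k}.$$
> 2. Use the local layer if $t_j\in[\tau_1,\tau_2]\cup[\tau_3,\tau_4]$, and the global layer otherwise.

## 4 Theoretical Analysis

Below, $c$, $C$ and $L_0$ are positive absolute constants that may change between occurrences, and $L\ge L_0$. We write $[\rho^k]E$ for the $k$-th Taylor coefficient of $E$ at zero. The notation $|E|\preceq\varepsilon K$ means that $|[\rho^k]E|\le\varepsilon[\rho^k]K$ for all $k\ge0$. All proofs appear in Appendix B.

**Theorem 4.1 (Cubic Law).** *The function $u=1-\frac{\lambda L}{3\pi}\arccos\rho_L$ has nonnegative Taylor coefficients, and every layer $j$ satisfies*

$$\Big|K_j-\big(t_j+(1-t_j)u\big)^3\Big|\preceq\frac CL\,K.$$

**Discussion.** On any dataset, the Gram matrix of the error lies between $\pm C/L$ times the Gram matrix of $K$ in the positive semidefinite order. An entrywise bound of $C/L$ would be much weaker. It would allow an operator error of order $n/L$, whereas the smallest eigenvalue can be arbitrarily close to zero. It would not even resolve the linear term of $K$, which is itself of order $1/L$.

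To describe routes, let $B_r(t)=\binom3r t^{3-r}(1-t)^r$ and

$$\mu_r(q)=\frac4N\sum_jq_jB_r(t_j),\qquad r=0,1,2,3.$$

The vector $\mu(q)$ holds the first four moments of $q$, in the Bernstein basis.

**Theorem 4.2 (Geometry of Routes).** *For all routes $q,q'$,*

$$c\,|\mu(q)-\mu(q')|_\infty-\frac CL\ \le\ D(q,q')\ \le\ |\mu(q)-\mu(q')|_\infty+\frac CL.$$

*The lower bound already holds for $|f_q(x)-f_{q'}(x)|/\|\Delta\|$ at one instance of one client, neither of which depends on $q,q'$. For $C/L\le\varepsilon\le c$, the least number of routes needed to approximate all routes within $\varepsilon$ is $\Theta(\varepsilon^{-4})$.*

**Discussion.** A routing module needs four real outputs, however deep the network is. Mixing only the final outputs corresponds to constant routes, which form a line segment in this four-dimensional set. Layer-wise routing thus adds exactly three degrees of freedom to model-wise routing.

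**Theorem 4.3 (Hard Routes).**

*(a) For every route $q$, the output $s$ of Algorithm 1 satisfies $D(q,s)\le C/L$.*

*(b) For $q\equiv1/2$, every hard route $s$ with at most three switches has $D(q,s)\ge c$.*

*(c) For some $q$, every hard route $s$ has $D(q,s)\ge1/(2N)$.*

**Discussion.** Coordinate-wise rounding sends $q\equiv0.49$ to the global model, an error of $0.49$ at every depth. Algorithm 1 has vanishing error. By (3), it preserves the predicted label whenever the soft model's margin exceeds $\sqrt2\,C\|\Delta\|/L$.

For $q\equiv1/2$, a solution is $\tau_i=\sin^2(i\pi/10)$. The even mixture is therefore reproduced by running the local model on approximately $[0.095,0.345]\cup[0.655,0.905]$ of the depth. The error in (b) occurs at the single instance of Theorem 4.2, so it remains even if the router knows the client.

Finally, we consider how many layers a client must personalize. Let

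$$j_\pm=\Big\lfloor L\Big(\frac12\pm\frac1{2\sqrt3}\Big)\Big\rfloor,\qquad \tilde K=\frac{K_{j_-}+K_{j_+}}2.$$

**Theorem 4.4 (Two Personal Layers).** *We have $|\tilde K-K|\preceq(C/L)K$. In each case below, the model $\tilde f$ changes only the layers $j_\pm$ and satisfies $\|\tilde f-f_\ell\|\le(C/L)\|\Delta\|$.*

*(a) The client is arbitrary, and $\tilde f$ keeps only the updates of these two layers, multiplied by $N/2$.*

*(b) The model $f_\ell$ comes from gradient flow on the squared loss, run for any time. The model $\tilde f$ trains only these two layers for the same time, with the learning rate multiplied by $N/2$.*

*(c) The model $f_\ell$ minimizes a differentiable convex training loss plus a positive multiple of the squared distance to the global weights. The model $\tilde f$ does so over these two layers, with the penalty multiplied by $2/N$.*

*Conversely, for some client, keeping any single layer of the update with any rescaling leaves an error of at least $c\|\Delta\|$.*

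**Discussion.** A client can store two personal layers instead of $N$, and the same two work for every client. Part (b) is uniform in the training time. Part (c) covers the personalized objective of Ditto [22], uniformly in the strength of the penalty.

## 5 Conclusion

We determined what layer-wise routing between a deep ReLU network and its finetuned copy can express in the tangent regime. Up to an error of order $1/L$, four numbers describe a route, two local blocks realize it, and two personal layers reproduce full finetuning. None of these counts can be lowered, and none depends on the clients' data.

## References

[1] K. Panchal, S. Choudhary, N. Parikh, L. Zhang, H. Guan. Flow: Per-instance personalized federated learning. NeurIPS, 2023.

[2] Y. Deng, M. M. Kamani, M. Mahdavi. Adaptive personalized federated learning. arXiv:2003.13461.

[3] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

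[4] P. P. Liang et al. Think locally, act globally: Federated learning with local and global representations. NeurIPS Workshop on Federated Learning, 2019.

[5] B. Sun, H. Huo, Y. Yang, B. Bai. PartialFed: Cross-domain personalized federated learning via partial initialization. NeurIPS, 2021.

[6] Y. Lee et al. Surgical fine-tuning improves adaptation to distribution shifts. ICLR, 2023.

[7] L. Yu et al. Language models are Super Mario: Absorbing abilities from homologous models as a free lunch. ICML, 2024.

[8] Z. Rahimi Afzal, T. Esmaeilbeig, M. Soltanalian, M. I. Ohannessian. Linearization explains fine-tuning in large language models. arXiv:2602.08239.

[9] M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato. Sparse sums of positive semidefinite matrices. ACM Transactions on Algorithms, 2016.

[10] S. Sager, H. G. Bock, M. Diehl. The integer approximation error in mixed-integer optimal control. Mathematical Programming, 2012.

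[11] M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390.

[12] R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124.

[13] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[14] S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.

[15] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.

[16] T. Wang, S. Buchanan, D. Gilboa, J. Wright. Deep networks provably classify data on curves. NeurIPS, 2021.

[17] D. Terjék, D. González-Sánchez. MLPs at the EOC: Spectrum of the NTK. arXiv:2501.13225.

[18] Y. Dandi, A. Jacot. Understanding layer-wise contributions in deep neural networks through spectral analysis. arXiv:2111.03972.

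[19] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.

[20] P. Flajolet, A. Odlyzko. Singularity analysis of generating functions. SIAM Journal on Discrete Mathematics, 1990.

[21] K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. NeurIPS, 2020.

[22] T. Li, S. Hu, A. Beirami, V. Smith. Ditto: Fair and robust federated learning through personalization. ICML, 2021.

[23] M. G. Krein, A. A. Nudelman. *The Markov Moment Problem and Extremal Problems.* AMS, 1977.

## A Limitations and Future Work

The theorems concern the model (1)–(2), in which the width tends to infinity before the depth. They do not cover feature learning, the recurrent and convolutional networks tested in [1], or residual branches that shrink with depth. Errors are relative to $\|\Delta\|$, which can be much larger than $|\Delta(x)|$ at a given instance. We have not computed the constants or run experiments, so the depth at which the effect becomes useful in practice remains open.

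## B Proofs

### B.1 Basics

Powers of the maps $\kappa$ and $F$ denote iterates. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants.

We have $\kappa'=1-\frac\lambda\pi\arccos\rho$ and $\kappa''=\frac\lambda\pi(1-\rho^2)^{-1/2}$. Hence $\kappa=\sum p_k\rho^k$, where the $p_k$ are nonnegative, sum to one, and are positive for $k=1$ and for all even $k$. This gives four facts.

- **(F1)** Each $K_j$ has nonnegative coefficients, and $K_j(1)=1$.
- **(F2)** $|\kappa(\rho)|<1$ whenever $|\rho|\le1$ and $\rho\ne1$, because $p_0,p_1>0$.
- **(F3)** $\kappa^i\to1$ uniformly on the closed unit disc. Indeed, $\kappa(\rho)>\rho$ on $[0,1)$, so $\kappa^i(0)\to1$, and $|1-\kappa^i(\rho)|\le2(1-\kappa^i(0))$.
- **(F4)** All coefficients of $\kappa\circ\kappa$ are positive, as they dominate those of $p_1\kappa+p_2\,\kappa\cdot\kappa$.

**Lemma B.1 (From coefficients to predictions).** *If $|E|\preceq\varepsilon K$, then every client satisfies $\|\sum_i\alpha_iE(\langle\cdot,x_i\rangle)\|\le\varepsilon\|\Delta\|$.*

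*Proof.* Let $a_k=[\rho^k]K$. Then $\phi(x)=(\sqrt{a_k}\,x^{\otimes k})_{k\ge0}$ is a feature map for $K$. The function $\langle\xi,\phi(\cdot)\rangle$ has norm at most $\|\xi\|$, with equality when $\xi$ is a linear combination of features. We have $E(x\cdot x')=\langle\phi(x),M\phi(x')\rangle$, where $M$ multiplies each tensor degree by a number of modulus at most $\varepsilon$. Apply $M$ to $\xi=\sum_i\alpha_i\phi(x_i)$, one output coordinate at a time. ∎

### B.2 Proof of the Cubic Law

Put $b=3\pi/\lambda$, and let $\chi(\theta)=\cos\theta+\frac\lambda\pi(\sin\theta-\theta\cos\theta)$. This entire function equals $\kappa(\cos\theta)$ on $[0,\pi]$. Likewise, $g(\cos\theta)$ extends to an entire function $\tilde g$ with $\tilde g(0)=1$.

Since $1-\chi(\theta)=\theta^2/2-\theta^3/b-\theta^4/24+O(\theta^5)$, the equation $\cos\varphi=\chi(\theta)$ has a solution that is analytic near zero and satisfies

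$$\varphi(\theta)=\theta\big(1-2\theta/b+O(\theta^3)\big)^{1/2}.$$

In the coordinate $v=b/\theta$, which is the usual one at a parabolic fixed point, this map becomes

$$F(v)=\frac b{\varphi(b/v)}=v+1+\frac3{2v}+O(v^{-2}),\qquad F'(v)=1+O(v^{-2}). \tag{4}$$

Fix $R\ge b$ so large that, for $|v|\ge R$, the map $F$ is analytic, $|F(v)-v-1|\le\frac12$ and $|F'(v)-1|\le\frac12$. We also require $F(v)\ge v+1+1/v$ for real $v\ge R$. Define

$$\mathbb H=\{\operatorname{Re}v\ge R\},\qquad \Sigma=\{\operatorname{Re}v>2R,\ |v|<3\operatorname{Re}v\}.$$

Both sets are convex. Both are invariant under $F$, since $F(v)-v$ has real part at least $\frac12$ and modulus at most $\frac32$.

We start with the orbits of $F$.

**Lemma B.2 (Progress of the inverse angle).** *Let $v\in\mathbb H$, $n\ge0$ and $\Lambda=1+\log(1+n/|v|)$. Then*

$$|F^n(v)|\asymp|v|+n,\qquad F^n(v)=v+n+O(\Lambda),\qquad |(F^n)'(v)|\asymp1.$$

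*If moreover $\zeta=1+O(1/|v|)$ and $m=n+O(1)$, then*

$$\bigg|\zeta\prod_{i=0}^{n-1}\Big(1-\frac3{F^i(v)}\Big)-\Big(1-\frac m{F^n(v)}\Big)^3\bigg|\le\frac{C|v|}{(|v|+n)^2}. \tag{5}$$

*Proof.* We have $|F^n(v)|\ge n/2$ and $|F^n(v)-v|\le3n/2$, which gives the first claim. It follows that $\sum_{i<n}|F^i(v)|^{-1}=O(\Lambda)$ and $\sum_i|F^i(v)|^{-2}=O(1/|v|)$. With (4) and the chain rule, these give the next two claims.

By (4), $1-3/v=(v/F(v))^3(1+O(v^{-2}))$. The product in (5) therefore telescopes, and the two terms there equal

$$\frac{v^3+O(|v|^2)}{F^n(v)^3}\qquad\text{and}\qquad\frac{(v+O(\Lambda))^3}{F^n(v)^3}.$$

They differ by at most $C|v|^2\Lambda^3/(|v|+n)^3$. Finally, $\Lambda^3\le C(|v|+n)/|v|$. ∎

Next we extend the angles to complex inputs. We use the principal arccosine, and set

$$\mathcal A=\{\arccos\rho:|\rho|\le1\},\qquad U_0=\{b/v:v\in\Sigma\}.$$

The set $U_0$ contains every sufficiently small $\theta\ne0$ with $|\arg\theta|\le65^\circ$.

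**Lemma B.3 (Continuation of the angles).** *There are an integer $i_0\ge1$ and a bounded open set $U\supset U_0\cup(\mathcal A\setminus\{0\})$ on which all the functions $\theta_0=\theta$, $\theta_{i+1}=\arccos\chi(\theta_i)$ are analytic. Put $z=b/(2\sin(\theta/2))$, and $v_i=b/\theta_i$ for $i\ge i_0$. Then, on $U$:*

1. *$|z|\asymp1/|\theta|$, and $\theta_i=O(|\theta|)$ for $i\le i_0$;*
2. *$v_{i_0}\in\Sigma$ and $v_{i_0}=z+O(1)$;*
3. *$v_{i+1}=F(v_i)$ for $i\ge i_0$.*

*Proof.* The map $\varphi$ preserves $U_0$, which lies in the strip $0<\operatorname{Re}\theta<\pi$. So $\arccos\chi=\varphi$ on $U_0$, and all claims hold there for any fixed $i_0$.

Since $\arccos\rho\sim\sqrt{2(1-\rho)}$ near $1$, the nonzero points of $\mathcal A$ near zero have $|\arg\theta|\le\pi/4+o(1)$. They therefore lie in $U_0$, and $\mathcal A\setminus(U_0\cup\{0\})$ is compact. By (F2), this compact set has a bounded open neighborhood $U_1$ on which $|\chi|\le r<1$ and $|z|\asymp|\theta|\asymp1$.

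On $U_1$, the value $\cos\theta_i=\kappa^{i-1}(\chi(\theta))$ lies in the open unit disc for $i\ge1$, so $\theta_i$ is analytic. By (F3), there is an $i_0$ with $\theta_{i_0}\in U_0$ throughout $U_1$. Also $|\cos\theta_{i_0}|\le\kappa^{i_0-1}(r)<1$, so $v_{i_0}$ is bounded on $U_1$. Take $U=U_0\cup U_1$. ∎

A bar will denote the value at $\theta=\pi/2$, that is, at $\rho=0$. For $i\ge i_0$, Lemmas B.2 and B.3 and the convexity of $\Sigma$ give

$$|v_i|\asymp|z|+i,\qquad |v_i-\bar v_i|\le C|z|,\qquad \operatorname{Re}v\ge ci\ \text{ on the segment }[v_i,\bar v_i]\subset\Sigma. \tag{6}$$

The next lemma is the transfer argument of [20], with the uniformity that we need.

**Lemma B.4 (Coefficient transfer).** *Let $h$ be analytic on $U$, with $|h(\theta)|\le M|\theta|^\beta$ for some $\beta\in[-1,1]$. Then $|[\rho^k]\,h(\arccos\rho)|\le CMk^{-1-\beta/2}$ for $k\ge1$.*

*Proof.* Form a contour from the four segments $\pm(1+ye^{\pm\mathrm i\pi/3})$, $0\le y\le y_0$, and an upper and a lower circular arc centered at zero. Near $1$, the enclosed region has $|\arg(1-\rho)|\le2\pi/3$, so the arccosine maps it into $U_0$. If the constant $y_0$ is small, the rest of the closed region is mapped into $U$, by continuity and compactness. The singularity at $1$ is at worst $|1-\rho|^{-1/2}$, so Cauchy's coefficient formula holds on this contour.

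The arcs contribute $O(Me^{-ck})$. On the segments, $|\rho|\ge1+y/2$. The two segments at $1$ therefore contribute at most

$$CM\int_0^\infty y^{\beta/2}e^{-cky}\,dy\le CMk^{-1-\beta/2}.$$

Since $\pi\in U$, we have $h=h(\pi)+O(My^{1/2})$ on the two segments at $-1$. The integral of $h(\pi)\rho^{-k-1}$ along them depends only on their outer endpoints, so it is $O(Me^{-ck})$. The remainder contributes $O(Mk^{-3/2})$, which suffices because $\beta\le1$. ∎

Now let

$$\omega_k=\frac L{\sqrt k\,(k+L^2)},\qquad E_j=K_j-\big(t_j+(1-t_j)u\big)^3=K_j-\Big(1-\frac{L-j}{v_L}\Big)^3,$$

where we used $u=1-L/v_L$. We bound the coefficients of $E_j$ from above, and those of $u$ from below.

**Lemma B.5 (Deviation from the cubic).** *$|[\rho^0]E_j|\le C/L$, and $|[\rho^k]E_j|\le C\omega_k/L$ for $k\ge1$.*

*Proof.* We claim that, on $U$,

$$|E_j|\le\frac C{|z|+L},\qquad |E_j-\bar E_j|\le\frac{C|z|}{L^2}. \tag{7}$$

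Note that the factor $\kappa'(\rho_i)$ in (1) equals $1-3\theta_i/b$.

Suppose first that $j<i_0$. Apply (5) with $v=v_{i_0}$, $n=L-i_0$, $m=L-j$ and

$$\zeta=\tilde g(\theta_j)\prod_{i=j+1}^{i_0-1}(1-3\theta_i/b)=1+O(|\theta|).$$

This yields $|E_j|\le C|z|/(|z|+L)^2$, which implies both parts of (7).

Suppose next that $j\ge i_0$, and put $n=L-j$. Let $G(v)$ be the expression inside the modulus in (5), with $m=n$. Take $\zeta=\tilde g(b/v)/(1-3/v)$ if $n\ge1$, and $\zeta=\cos(b/v)$ if $n=0$. Then $G$ is analytic on $\mathbb H$ and $E_j=G(v_j)$, so (5) and (6) give the first part of (7).

For $v\in\Sigma$, the disc of radius $|v|/6$ about $v$ lies in $\mathbb H$. Cauchy's estimate gives $|G'(v)|\le C(|v|+n)^{-2}$. By (6), this is at most $C/L^2$ on the segment $[v_j,\bar v_j]$, whose length is at most $C|z|$. This proves the second part.

The first part of (7) bounds the constant coefficient. For $k\ge1$, apply Lemma B.4 to $E_j$ with $\beta=1$, and to $E_j-\bar E_j$ with $\beta=-1$. We get

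$$|[\rho^k]E_j|\le C\min\big(k^{-3/2},\,L^{-2}k^{-1/2}\big)\le 2C\omega_k/L.\qquad∎$$

**Lemma B.6 (Coefficients of $u$).** *$0\le u(0)\le C(\log L)/L$, and $[\rho^k]u\ge c\,\omega_k$ for $k\ge1$.*

*Proof.* Lemma B.2 gives $\bar v_L=L+O(\log L)$. For $i\ge i_0$ we have $\bar v_{i+1}\ge\bar v_i+1+c/i$, so $\bar v_L\ge L$ for large $L$. This proves the first claim.

Let $\psi(v)=F(v)-v-1$. By (4) and (6),

$$|\psi(v_i)-\psi(\bar v_i)|\le C\min\big(1/i,\ |z|/i^2\big)\le C|z|^{1/2}i^{-3/2}.$$

Summing over $i_0\le i<L$ gives $v_L=\bar v_L+z+O(|z|^{1/2})$. In particular, $|\bar v_L+z|\asymp L+|z|$ for large $L$. Therefore

$$u=1-\frac L{\bar v_L+z}+\eta,\qquad |\eta|\le\frac{CL|z|^{1/2}}{(L+|z|)^2}\le C\min\big(L^{-1}|\theta|^{-1/2},\ L^{1/2}|\theta|\big).$$

Use Lemma B.4 with the first bound when $k\le L^2$, and with the second when $k>L^2$. This gives

$$|[\rho^k]\eta|\le C\omega_k\max\big(k^{-1/4},\,L^{-1/2}\big).$$

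Since $z=b/\sqrt{2(1-\rho)}$, the main term is bounded and analytic on $\mathbb C\setminus[1,\infty)$. Collapsing Cauchy's contour onto the cut, we get

$$[\rho^k]\Big(-\frac L{\bar v_L+z}\Big)=\frac1\pi\int_0^\infty\frac{Lb\sqrt{2y}}{2\bar v_L^2\,y+b^2}\,\frac{dy}{(1+y)^{k+1}}\ge c\,\omega_k.$$

For the inequality, keep only $1/k\le y\le2/k$. This proves the second claim for $k\ge k_0$, where $k_0$ is an absolute constant.

For $k<k_0$, write $u=\Psi\circ\kappa^2$ with $\Psi=1-\frac Lb\arccos\circ\,\kappa^{L-2}$. The coefficients of $\Psi$ in positive degrees are nonnegative. Hence

$$[\rho^k]u\ge\Psi'(\kappa^2(0))\,[\rho^k]\kappa^2,$$

with equality for $k=1$. By (F4), it follows that $[\rho^k]u\ge c\,u'(0)$ for $1\le k<k_0$. Finally, Lemma B.2 gives

$$u'(0)=\frac L{\bar v_L^2}\,(F^{L-i_0})'(\bar v_{i_0})\,\frac{dv_{i_0}}{d\rho}\Big|_{\rho=0}\asymp\frac1L,$$

because the last factor is a positive constant. As $\omega_k\le1/L$, the proof is complete. ∎

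*Proof of Theorem 4.1.* By Lemma B.6, $u$ has nonnegative coefficients. Let $Q=\frac14(1+u+u^2+u^3)$. Its coefficients dominate those of $\frac14(1+u)$, so Lemmas B.5 and B.6 give $|E_j|\preceq(C/L)Q$.

Now average the identity $K_j=\sum_rB_r(t_j)u^r+E_j$ over $j$. Since $\frac1N\sum_jB_r(t_j)=\frac14+O(1/L)$, we get $|K-Q|\preceq(C/L)Q$. For large $L$, it follows that

$$|K-Q|\preceq\frac CLK\qquad\text{and}\qquad|E_j|\preceq\frac CLK. \tag{8}$$

The second bound is the theorem. ∎

### B.3 Proofs for Routes

*Proof of Theorem 4.2.* Put $\delta=\mu(q)-\mu(q')$, so that $|\delta|_\infty\le4$. By Theorem 4.1,

$$K_q-K_{q'}=\frac14\sum_r\delta_ru^r+E,\qquad |E|\preceq\frac CLK. \tag{9}$$

The first term is dominated coefficient-wise by $|\delta|_\infty Q$. So (8) and Lemma B.1 give the upper bound.

For the lower bound, note that $u(0)<\frac14$ and $u(1)=1$. Fix $x$ on the unit circle. By continuity, there are points $x_1,x_2,x_3$ and $x_4=x$ on the circle with $u(x\cdot x_i)=i/4$. Let $\alpha_i$ be the $i$-th basis vector of $\mathbb R^4$. This client arises from one gradient step on the squared loss with suitable labels, and it has $\|\Delta\|=2$. By (9), the $i$-th coordinate of $f_q(x)-f_{q'}(x)$ is

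$$\frac14\sum_r\delta_r(i/4)^r+O(1/L).$$

The Vandermonde matrix $((i/4)^r)$ is invertible, which gives the lower bound.

For the covering number, it now suffices that the range of $\mu$ is bounded and contains a ball of fixed radius. Boundedness is clear. For the ball, take $q_j=\frac12+p(t_j)$, where $p$ is a cubic with $|p|\le\frac12$ on $[0,1]$. The linear part of $p\mapsto\mu(q)$ converges, as $L\to\infty$, to the invertible map $p\mapsto(4\int_0^1pB_r)_r$. ∎

The next lemma goes back to Markov [23]. We include its short proof.

**Lemma B.7 (Two intervals).** *Every measurable function $[0,1]\to[0,1]$ has the same moments of orders $0,\dots,3$ as the indicator of a union of at most two intervals.*

*Proof.* Let $\mathcal M\subset\mathbb R^5$ be the set of vectors of moments of orders $0,\dots,4$ of all such functions. It is convex, and it is compact by weak-* compactness. Among the functions with the prescribed moments, choose $h$ minimizing $\int t^4h$. Its moment vector lies on the boundary of $\mathcal M+\mathbb R_+(0,0,0,0,1)$.

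A supporting hyperplane gives a nonzero polynomial $p$ of degree at most four, with nonnegative $t^4$ coefficient, such that $h$ minimizes $\int ph$ over all functions into $[0,1]$. Hence $h=\mathbf 1\{p<0\}$ almost everywhere. For such a $p$, the set $\{p<0\}$ consists of at most two intervals. ∎

*Proof of Theorem 4.3.* Identify a route $q$ with the step function equal to $q_j$ on the cell $[j/N,(j+1)/N]$. This cell contains $t_j$, so

$$\mu_r(q)=4\int_0^1qB_r+O(1/L). \tag{10}$$

(a) The equations in Algorithm 1 say that the indicator of $[\tau_1,\tau_2]\cup[\tau_3,\tau_4]$ has the same moments of orders $0,\dots,3$ as $q$. They are solvable by Lemma B.7. The route $s$ differs from this indicator only on cells containing some $\tau_i$. So $|\mu(s)-\mu(q)|_\infty\le C/L$ by (10), and Theorem 4.2 applies.

(b) There is a polynomial $p$ of degree at most three that has the sign of $s-\frac12$ almost everywhere: place its roots at the switches. Normalize it so that $\int_0^1|p|=1$. Then $\int_0^1(s-\frac12)p=\frac12$. The coordinates of $p$ in the basis $(B_r)$ are bounded, by equivalence of norms. So (10) gives $|\mu(s)-\mu(q)|_\infty\ge c$, and Theorem 4.2 applies.

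(c) Take $q=(\frac12,0,\dots,0)$ and a client with one point $x_1$ and $|\alpha_1|=1$. Then $\|\Delta\|=1$, and (F1) gives

$$|f_s(x_1)-f_q(x_1)|=\frac1N\Big|\sum_js_j-\frac12\Big|\ge\frac1{2N}.\qquad∎$$

### B.4 Proof for Two Personal Layers

*Proof of Theorem 4.4.* The Gauss rule with nodes $\frac12\pm\frac1{2\sqrt3}$ and equal weights integrates cubics on $[0,1]$ exactly. Hence

$$\tfrac12\big(B_r(t_{j_-})+B_r(t_{j_+})\big)=\tfrac14+O(1/L).$$

With (8), this gives $|\tilde K-K|\preceq(C/L)K$. Part (a) follows from Lemma B.1.

For (b) and (c), use the features $\phi$ of Lemma B.1, tensored with the output space. Write $\tilde K(x\cdot x')=\langle\phi(x),A\phi(x')\rangle$, where $A$ is self-adjoint and $\|A-I\|\le C/L$. Then $P=A^{-1}-I$ satisfies $\|P\|\le C/L\le\frac16$.

With the stated scalings, full training is kernel training with $K$, and two-layer training is the same procedure with $\tilde K$. We write the resulting models as $f_g+\langle\xi,\phi\rangle$ and $f_g+\langle\tilde\xi,\phi\rangle$. The vector $\xi$ lies in the span of the training features, so $\|\xi\|=\|\Delta\|$. It suffices to show that $\|\tilde\xi-\xi\|\le C\|P\|\|\xi\|$.

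(b) The two flows start at zero and satisfy

$$\dot\xi=a-S\xi,\qquad \dot{\tilde\xi}=A(a-S\tilde\xi).$$

Here the vector $a$ and the positive semidefinite finite-rank operator $S$ are determined by the data. Fix a time $T>0$. Let $\Gamma$ consist of the arc $|\zeta|=1/T$, $|\arg\zeta|\le3\pi/4$, and the two radial rays from its ends to infinity. The spectra of $S$ and $AS$ lie in $[0,\infty)$, so Laplace inversion gives

$$\tilde\xi(T)-\xi(T)=\frac1{2\pi\mathrm i}\int_\Gamma e^{T\zeta}\Big[(\zeta+S+\zeta P)^{-1}-(\zeta+S)^{-1}\Big]a\,\frac{d\zeta}\zeta.$$

On $\Gamma$ we have $|\zeta+y|\ge(|\zeta|+y)/3$ for all $y\ge0$, so $\|\zeta(\zeta+S)^{-1}\|\le3$. By a Neumann series, the bracket applied to $a$ has norm at most

$$6\|P\|\,\|(\zeta+S)^{-1}a\|\le18\|P\|\,\|(T^{-1}+S)^{-1}a\|\le18\|P\|\,\|\xi(T)\|.$$

The last step uses $(1-e^{-Ty})/y\ge1/(T^{-1}+y)$. The integral $\int_\Gamma|e^{T\zeta}|\,|d\zeta|/|\zeta|$ is finite and independent of $T$, which proves (b).

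(c) For a convex function $\mathcal L$ and some $\nu>0$, the optimality conditions are

$$\nabla\mathcal L(\xi)=-\nu\xi,\qquad \nabla\mathcal L(\tilde\xi)=-\nu A^{-1}\tilde\xi.$$

Monotonicity of $\nabla\mathcal L$ gives $\langle A^{-1}\tilde\xi-\xi,\tilde\xi-\xi\rangle\le0$. Equivalently,

$$\langle A^{-1}(\tilde\xi-\xi),\tilde\xi-\xi\rangle\le-\langle P\xi,\tilde\xi-\xi\rangle.$$

Hence $\|\tilde\xi-\xi\|\le\|A\|\,\|P\|\,\|\xi\|$.

For the converse, take the client and instance from the proof of Theorem 4.2, and keep layer $j$ with weight $\gamma N$. The fourth output has error $|\gamma-1|$, so we may assume $|\gamma|\le2$. The error in the $i$-th output is then

$$\sum_r\big(\gamma B_r(t_j)-\tfrac14\big)(i/4)^r+O(1/L).$$

The four equations $\gamma B_r(t)=\frac14$ have no common solution. Those for $r=0$ and $r=3$ force $t=\frac12$ and $\gamma=2$, which violates the one for $r=1$. By compactness of $[-2,2]\times[0,1]$ and invertibility of the Vandermonde matrix, the error is at least $c$. ∎
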